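# A Short Proof of Event-Triggered Leader-Follower Consensus for Incrementally Stabilisable Agents, with a Corrected Triggering Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marchand, Andrieu, Bertrand and Piet-Lahanier stated that their event-triggered protocol gives exponential leader-follower consensus for as long as the solution exists. Their agents are nonlinear, satisfy a Riccati-type inequality, and communicate over a connected undirected graph. We give a short proof, in which one quadratic form is expanded and its three terms are compared with the three terms of the triggering condition. One weight of that condition was printed with a sign that disagrees with its derivation. With the sign restored, we prove the theorem for any number $N$ of agents and the whole original range of parameters, and also for smaller weights. As printed, the theorem is true for $N\le4$ and false for every $N\ge5$.

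## I. Introduction

In a Multi-Agent System (MAS) with event-triggered communications, an agent broadcasts its state only when a local Communication Triggering Condition (CTC) requires it. A convergence proof must turn these local tests into the decrease of a Lyapunov function for the whole network. This has been done for integrators [2], [3], for dynamic average consensus [4], and for general linear agents [5], [6]. A survey is given in [7].

For nonlinear agents with a constant input matrix and uncertain parameters, Marchand et al. [1] combine estimators in the style of [5] with a stabilisability condition used in [8]. Their main result, [1, Theorem 1], is exponential consensus on the time domain of the solution, over a connected undirected graph with Laplacian $L$. Its proof first applies the inequality $\varepsilon L^2\le L$ to the true states, and then splits each state into an estimate and an error. This creates products of errors of agents up to two edges apart. Three families of cross terms must then be absorbed by weighted Young inequalities and regrouped agent by agent.

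In this paper the state is split first, and $\varepsilon L^2\le L$ is applied to the estimates alone. The derivative of the Lyapunov function is then controlled by three terms, which match those of the CTC. The absorption and regrouping stage disappears.

The tools are known. The Lyapunov function and the use of the stabilisability condition are those of [1]. Rewriting the derivative in terms of estimates and errors appears in [3, Proposition 4.1]. The closest argument is that of [4], for other dynamics and another CTC. It combines a polarisation identity with the bound of $L$ by twice the degree matrix, a bound also used in [6]. That identity is the case $\gamma=\kappa$ of (17) below, and using it here would double the lower bound on the gain. What we add is the observation that the CTC of [1] already controls the mixed term of the general expansion, so that no gain is lost.

The statement of [1] needs one correction. A weight in its CTC is printed with a minus sign, whereas the computation in [1] produces a plus sign. The printed statement is false for every $N\ge5$. We therefore prove the theorem for all weights above an explicit threshold. This covers the plus sign for every $N$, and the printed sign for $N\le4$.

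Section II describes the system. Section III states the main theorem and, under an additional Lipschitz and bounded-mismatch assumption, its Zeno-free variant. Section IV gives examples showing that the corrections are needed. The proofs are in the Appendix and use no result from the references.

**Notations.** The Euclidean norm and its induced matrix norm are written $|\cdot|$, and $\mathbf 1$ is the vector of ones. Bold letters stack the vectors of all agents, as in $\mathbf x=\mathrm{col}(x_1,\dots,x_N)$. For symmetric matrices, $X\le Y$ means that $Y-X$ is positive semidefinite. This order is preserved by taking the Kronecker product $\otimes$ with a positive semidefinite matrix.

## II. Problem Statement

### A. System description

There are $N\ge2$ agents, and agent 1 is the leader. Their states $x_i\in\mathbb R^n$ obey

$$\dot x_1=f(x_1,\theta),\qquad \dot x_i=f(x_i,\theta)+Bu_i,\quad i=2,\dots,N. \tag{1}$$

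Here $f$ is $C^1$, $B\in\mathbb R^{n\times m}$, and $\theta$ is a constant, possibly unknown, element of a parameter set $\Omega$.

The communication graph has weights $a_{ij}\ge0$, with $a_{ii}=0$. Its Laplacian $L$ has entries $l_{ij}=-a_{ij}$ for $i\ne j$ and $l_{ii}=\sum_j a_{ij}$, so $L\mathbf 1=0$. The distance from $\mathbf x$ to the consensus manifold $\mathcal D=\{x_1=\dots=x_N\}$ is written $|\mathbf x|_{\mathcal D}$.

### B. Limitation of communications

Agent $i$ broadcasts its state at instants $t_{i,0}=0,\ t_{i,1},\ t_{i,2},\dots$ At these instants, all signals take their values after the updates. A solution is considered until it escapes to infinity or the instants accumulate (Zeno behaviour). On this time domain, $\mathbf x$ is continuous and piecewise $C^1$.

### C. Structure of the distributed control law

The agents share a nominal parameter $\hat\theta\in\Omega$. Agent $i$ and its neighbours all run the estimator

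$$\dot{\hat x}_i=f(\hat x_i,\hat\theta)\ \text{ on }[t_{i,p},t_{i,p+1}),\qquad \hat x_i(t_{i,p})=x_i(t_{i,p}). \tag{2}$$

Their copies coincide, so one symbol suffices. Put $e_i=x_i-\hat x_i$ and $r_i=x_i-x_1$. With a gain $\kappa$ and a matrix $P$ specified below, the control law is

$$w_i=\sum_{j=1}^N l_{ij}\hat x_j\quad(i\ge1),\qquad u_i=-\kappa B^\top Pw_i\quad(i\ge2). \tag{3}$$

Since $L\mathbf 1=0$, this $w_i$ equals the vector $\sum_j l_{ij}(\hat x_j-\hat x_i)$ of [1].

## III. Asymptotic Consensus

### A. Additional assumptions

**Assumption 1.** The communication graph is undirected ($a_{ij}=a_{ji}$) and connected.

The matrices $L$ and $2\,\mathrm{diag}(l_{ii})-L$ then have the quadratic forms $\sum_{i<j}a_{ij}(y_i-y_j)^2$ and $\sum_{i<j}a_{ij}(y_i+y_j)^2$. Both are nonnegative, and the first vanishes only on constant vectors. Let $L_{22}$ be $L$ without its first row and column. It follows that, for some $\mu>0$ and every $0<\varepsilon\le1/\lambda_{\max}(L)$,

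$$L_{22}\ge\mu I,\qquad L\le2\,\mathrm{diag}(l_{ii}),\qquad \varepsilon L^2\le L. \tag{4}$$

The last inequality is seen by diagonalising $L$.

**Assumption 2.** There are a symmetric matrix $P>0$ and numbers $q,\rho>0$ such that, with $Q=PBB^\top P$,

$$\frac{\partial f}{\partial x}(x,\theta)^\top P+P\,\frac{\partial f}{\partial x}(x,\theta)\le-qP+\rho Q\qquad\text{for all }x\in\mathbb R^n,\ \theta\in\Omega. \tag{5}$$

### B. Asymptotic event-triggered consensus

As in [1], let $\kappa=\kappa_1+\kappa_2$ and

$$\kappa_1>\frac{\rho}{2\mu},\quad \kappa_2>0,\quad 0<\varepsilon\le\frac1{\lambda_{\max}(L)},\quad 0<b_i<\frac1{2l_{ii}},\quad 0<\sigma_i<1. \tag{6}$$

Every agent, including the leader, monitors

$$g_i=e_i^\top S_ie_i+|w_i^\top R_ie_i|-\sigma_i\,w_i^\top\Theta_iw_i, \tag{7}$$

where, for a scalar weight $s_i$,

$$S_i=s_iQ,\qquad R_i=2\kappa Q,\qquad \Theta_i=2\kappa_2\varepsilon(1-2l_{ii}b_i)\,Q. \tag{8}$$

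The CTC with tolerance $\xi\ge0$ is

$$t_{i,p+1}=\inf\{t>t_{i,p}\ :\ g_i(t)>\xi\}. \tag{9}$$

Two weights occur in [1]. With $\beta_i=b_i+1/b_i$ and $M_i=\sum_j l_{ij}^2$, they are

$$s_i^\pm=2\kappa l_{ii}\beta_i+\kappa_2\varepsilon\left(\frac{4l_{ii}}{b_i}\pm\frac{NM_i\beta_i}{2}\right). \tag{10}$$

The estimate derived in [1, (47)] has the weight $s_i^+$, while the definition [1, (17)] prints $s_i^-$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Consider (1)–(3) with the parameters (6), the CTC (9) with $\xi=0$, and any weights*

$$s_i\ge\frac{2\rho}{\mu}\,l_{ii},\qquad i=1,\dots,N. \tag{11}$$

*Then, for every initial state and every $t$ in the time domain of the solution,*

$$|\mathbf x(t)|_{\mathcal D}\le\sqrt{\frac{N\lambda_{\max}(P)}{\lambda_{\min}(P)}}\;\exp\!\left(-\frac{qt}{2}\right)|\mathbf x(0)|_{\mathcal D}. \tag{12}$$

*Proof.* See Appendix A. ∎

**Corollary 1.** *Under Assumptions 1 and 2 and (6), condition (11) holds for $s_i=s_i^+$ and every $N$. It holds for $s_i=s_i^-$ when $N\le4$. In both cases, the CTC with $\xi=0$ gives (12), which is the conclusion of [1, Theorem 1].*

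*Proof.* Since $\beta_i\ge2$, we have $s_i^+\ge4\kappa_1l_{ii}>2\rho l_{ii}/\mu$. The diagonal entries of $\varepsilon L^2\le L$ give $\varepsilon M_i\le l_{ii}$. Hence $s_i^-\ge l_{ii}\beta_i(2\kappa-N\kappa_2/2)$, which is at least $4\kappa_1l_{ii}$ when $N\le4$. ∎

**Remark 1.** For $N\ge5$, Theorem 1 still applies to the printed weights whenever they satisfy (11). Section IV-A shows that they can otherwise cause divergence.

**Remark 2.** Like the statement in [1], Theorem 1 does not assert that the solution exists for all time.

### C. Practical event-triggered consensus without Zeno behaviour

The computation behind Theorem 1 also handles $\xi>0$, which is the setting of [1, Theorem 2]. This subsection is not needed for the main result.

**Assumption 3.** There are $k>0$ and $\Delta\ge0$ such that, for all $x,y\in\mathbb R^n$ and $\theta,\hat\theta\in\Omega$,

$$|f(x,\theta)-f(y,\theta)|\le k|x-y|,\qquad |f(x,\theta)-f(x,\hat\theta)|\le\Delta.$$

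**Theorem 2.** *In the setting of Theorem 1, take $\xi>0$ instead, and let Assumption 3 hold as well. Then the solution exists on $[0,\infty)$ and*

$$\limsup_{t\to\infty}|\mathbf x(t)|_{\mathcal D}^2\le\frac{N\xi}{q\,\lambda_{\min}(P)}. \tag{13}$$

*The number $\bar w_i=\sup_t|w_i(t)|$ is finite, and successive broadcasts of agent $i$ are separated by at least*

$$\tau_i=\frac1k\log\left(1+\sqrt{\frac{\xi}{c_1}+\frac{c_2^2}{4c_1^2}}-\frac{c_2}{2c_1}\right)>0. \tag{14}$$

*Here $c_1=|S_i|\nu_i^2$, $c_2=\bar w_i|R_i|\nu_i$ and $\nu_i=(\kappa|BB^\top P|\,\bar w_i+\Delta)/k$, with $\tau_i=\infty$ if $c_1=0$.*

*Proof.* See Appendix B. ∎

**Remark 3.** In [1], (13) is written with a limit, and the factor $\kappa|BB^\top P|$ in $\nu_i$ also multiplies $\Delta$. Since $\tau_i$ decreases with $\nu_i$, that version of (14) follows from ours when $\Delta=0$ or $\kappa|BB^\top P|\ge1$. Section IV-B shows that it can fail otherwise.

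## IV. Examples

Both examples are solved exactly. In each, $n=m=1$ and $B=P=1$.

### A. The printed weight fails for every $N\ge5$

Take $f=0$ and $\rho=q=1$, so that Assumptions 2 and 3 hold. Use the complete graph with all weights equal to 4, and put $l=4(N-1)\ge16$. Then $l_{ii}=l$, $M_i=4Nl$, $\lambda_{\max}(L)=4N$, and we may take $\mu=4$. The values

$$\kappa_1=1,\quad\kappa_2=10,\quad\varepsilon=\frac1{4N},\quad b_i=\frac1{4l},\quad\sigma_i=\frac12$$

satisfy (6). Since $N\ge5$ and $\beta_i\ge1/b_i$,

$$s_i^-=l\left((22-5N)\beta_i+\frac{10}{Nb_i}\right)\le-\frac{l}{b_i}=-4l^2,\qquad \sigma_i\Theta_i=\frac5{4N}\ge\frac4l.$$

With $s_i=s_i^-$, it follows that for all $e_i$ and $w_i$,

$$g_i\le-4l^2e_i^2+22|w_ie_i|-\frac4l\,w_i^2\le(22-8\sqrt l)\,|w_ie_i|\le0.$$

So no agent broadcasts after time 0, whatever $\xi\ge0$ is, and the estimates stay constant. From $\mathbf x(0)=(0,1,\dots,1)$ we obtain $x_1(t)=0$ and, for $i\ge2$, $w_i=4$ and $x_i(t)=1-44t$. Thus $|\mathbf x(t)|_{\mathcal D}\to\infty$, contrary to both theorems of [1] as printed.

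### B. The printed inter-event bound can fail

Take $N=2$, $a_{12}=1$, $f(x,\theta)=\theta$, $\Omega=[0,1]$, $\theta=1$ and $\hat\theta=0$. We may use $k=\Delta=\mu=1$ and $\rho=q=\kappa_1=\kappa_2=1/4$. Give both agents the same initial state and the same tuning, with either weight in (10), and set $\xi=s_1=s_2>0$.

By symmetry $w_i=0$, and $e_i(t)=t-t_{i,p}$. The broadcasts therefore have period 1. The constant of [1] would give the lower bound $\log3>1$, whereas (14) gives $\log2$.

## V. Conclusion

On a connected undirected graph and under the inequality (5), exponential consensus on the time domain of the solution follows from one expansion and three termwise comparisons. The weight of the CTC only has to satisfy $s_i\ge2\rho l_{ii}/\mu$. This proves the main theorem of [1] in full once a sign is restored. Without that correction, the theorem holds for all admissible data exactly when $N\le4$.

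## VI. Appendix

### A. Proof of Theorem 1

We allow any $\xi\ge0$ until the last step. Put

$$V=\sum_i r_i^\top Pr_i,\qquad \gamma=\frac\rho\mu,\qquad \langle\mathbf y,\mathbf z\rangle=\mathbf y^\top(L\otimes Q)\,\mathbf z.$$

Integrating (5) along the segment from $y$ to $y+z$ gives

$$2z^\top P\big(f(y+z,\theta)-f(y,\theta)\big)\le-q\,z^\top Pz+\rho\,z^\top Qz. \tag{15}$$

Apply this with $y=x_1$ and $z=r_i$. Since $r_1=0$ and $L_{22}\ge\mu I$, between broadcasts we have

$$\dot V+qV\le\rho\sum_i r_i^\top Qr_i-2\kappa\sum_i r_i^\top Qw_i\le\gamma\langle\mathbf r,\mathbf r\rangle-2\kappa\langle\mathbf r,\hat{\mathbf x}\rangle. \tag{16}$$

Because $L\mathbf 1=0$, we may replace $\mathbf r$ by $\mathbf x=\mathbf e+\hat{\mathbf x}$ inside the brackets. Thus

$$\gamma\langle\mathbf r,\mathbf r\rangle-2\kappa\langle\mathbf r,\hat{\mathbf x}\rangle=\gamma\langle\mathbf e,\mathbf e\rangle+2(\gamma-\kappa)\langle\mathbf e,\hat{\mathbf x}\rangle-(2\kappa-\gamma)\langle\hat{\mathbf x},\hat{\mathbf x}\rangle. \tag{17}$$

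From $0<\gamma<2\kappa_1$ we get $|\gamma-\kappa|\le\kappa$ and $2\kappa-\gamma\ge2\kappa_2$. By (4), (11) and $\mathbf w=(L\otimes I)\hat{\mathbf x}$, the three terms of (17) compare with those of (7):

$$\gamma\langle\mathbf e,\mathbf e\rangle\le2\gamma\sum_i l_{ii}\,e_i^\top Qe_i\le\sum_i e_i^\top S_ie_i, \tag{18a}$$

$$2\kappa\,|\langle\mathbf e,\hat{\mathbf x}\rangle|=\Big|\sum_i w_i^\top R_ie_i\Big|\le\sum_i|w_i^\top R_ie_i|, \tag{18b}$$

$$2\kappa_2\langle\hat{\mathbf x},\hat{\mathbf x}\rangle\ge2\kappa_2\varepsilon\sum_i w_i^\top Qw_i\ge\sum_i\sigma_i\,w_i^\top\Theta_iw_i. \tag{18c}$$

Now $g_i\le\xi$ at all times: between the broadcasts of agent $i$ by (9), and at them because $e_i=0$. Therefore

$$\dot V+qV\le\sum_i g_i\le N\xi. \tag{19}$$

For $\xi=0$, since $V$ is continuous, this gives $V(t)\le\exp(-qt)V(0)$. The bound (12) follows from

$$|\mathbf x|_{\mathcal D}^2\le|\mathbf r|^2\le\sum_{i<j}|x_i-x_j|^2=N|\mathbf x|_{\mathcal D}^2.\qquad∎$$

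### B. Proof of Theorem 2

Let $[0,T)$ be the time domain of the maximal solution. By (19), $V(t)\le\exp(-qt)V(0)+N\xi/q$. Hence $\mathbf r$ is bounded on $[0,T)$, and (13) follows once $T=\infty$ is shown.

*Boundedness of $w_i$.* Sum the inequalities $g_i\le\xi$, and use (18b), (18c) and $|\langle\mathbf e,\hat{\mathbf x}\rangle|\ge\langle\hat{\mathbf x},\hat{\mathbf x}\rangle-\langle\mathbf r,\hat{\mathbf x}\rangle$. This gives

$$\sum_i s_i\,|B^\top Pe_i|^2+2\kappa_1\langle\hat{\mathbf x},\hat{\mathbf x}\rangle\le2\kappa\langle\mathbf r,\hat{\mathbf x}\rangle+N\xi.$$

The form $\langle\cdot,\cdot\rangle$ is positive semidefinite, so the Cauchy–Schwarz inequality shows that $\langle\hat{\mathbf x},\hat{\mathbf x}\rangle$ and every $B^\top Pe_i$ are bounded. By (18c), every $u_i$ is bounded too.

Set $u_1=0$. Between broadcasts,

$$\dot e_i=f(x_i,\theta)-f(\hat x_i,\theta)+d_i,\qquad d_i=Bu_i+f(\hat x_i,\theta)-f(\hat x_i,\hat\theta), \tag{20}$$

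and $d_i$ is bounded. By (15), the function $W=e_i^\top Pe_i$ satisfies $\dot W\le-qW+C(1+\sqrt W)$ for some constant $C$. The right side is negative for large $W$, and each broadcast of agent $i$ resets $W$ to zero. Thus $\mathbf e$ is bounded, and so is $\mathbf w=(L\otimes I)(\mathbf r-\mathbf e)$.

*Inter-event time.* Equation (20) now gives $|\dot e_i|\le k(|e_i|+\nu_i)$. Until the next broadcast of agent $i$, Grönwall's inequality yields

$$|e_i(t_{i,p}+h)|\le\nu_iy,\qquad y=\exp(kh)-1.$$

Hence $g_i\le c_1y^2+c_2y$. If $c_1>0$, this bound is below $\xi$ for $h<\tau_i$. If $c_1=0$, then $c_2=0$ and the bound is zero. In both cases $t_{i,p+1}-t_{i,p}\ge\tau_i$.

The broadcasts therefore cannot accumulate. Between them, (1)–(3) is a globally Lipschitz differential equation, so there is no escape in finite time. Hence $T=\infty$. ∎
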